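# A Sharp Elemental Curvature Threshold for (1 − 1/e)-Approximate Welfare Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the allocation of $m$ items among agents whose valuations are monotone non-decreasing, are given by value oracles, and have elemental curvature at most $1+L/m$ for a constant $L>0$. Such valuations need not be submodular. At $L=1$, the greedy guarantee of Wang, Moran, Wang and Pan tends to about $0.176$. We show that for $L\le1$ a randomized polynomial-time algorithm attains $1-\frac1e-\epsilon$ for every fixed $\epsilon>0$, matching the optimal ratio for submodular valuations. The range is sharp: for every $L>1$, approaching $1-\frac1e$ requires exponentially many value queries. More precisely, we determine the optimal ratio for all $L\le\ln4$. It equals $1-\frac1e$ up to $L=1$, and is $1-\frac1e-\frac{3}{20e}(L-1)^2+O((L-1)^3)$ just beyond.

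**Keywords** elemental curvature · welfare maximization · partition matroid · value oracle lower bound

**Mathematics Subject Classification** 90C27 · 68W25

## 1 Introduction

### 1.1 Background

Let $M$ be a set of $m$ items. Each of $n$ agents has a monotone non-decreasing valuation $v_i:2^M\to\mathbb R_+$ with $v_i(\emptyset)=0$. The *welfare problem* is to find

$$\mathrm{OPT}=\max\Big\{\sum_{i=1}^n v_i(S_i): S_1,\dots,S_n\subseteq M\text{ pairwise disjoint}\Big\}.\tag{1}$$

This is the maximization of a monotone set function over a partition matroid of rank $m$.

For submodular valuations, the greedy algorithm achieves $\frac12$ (Fisher et al. 1978) and the continuous greedy algorithm achieves $1-\frac1e$ (Vondrák 2008; Calinescu et al. 2011). Mirrokni et al. (2008) proved that any larger constant requires exponentially many value queries. Feldman et al. (2011) obtained $1-(1-\frac1n)^n$ by slowing each coordinate of the continuous process as it grows.

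Wang et al. (2016) measured the failure of submodularity by the *elemental curvature* $\alpha$, the largest factor by which one added element can raise a marginal value. For $\alpha>1$, their Theorem 1 gives the greedy algorithm the ratio $1/(1+\mu)$ on (1), where $\mu=\frac{\alpha^m(\alpha^m-1)}{m(\alpha-1)}$. This stays bounded away from zero exactly when $\alpha=1+O(1/m)$, so we write

$$\alpha=1+L/m .$$

At $L=1$ their bound tends to $1/(1+e(e-1))\approx0.176$.

Other relaxations of submodularity also apply. The bounded complementarity theorem of Lehmann et al. (2006) gives $1/(1+e^L)$. Guarantees on matroids in terms of the submodularity ratio $\gamma$ were given by Chen et al. (2018) and, recently, by Fu et al. (2026). A guarantee in terms of $\gamma$ alone that covers all matroids cannot exceed $1-e^{-\gamma}$ (Harshaw et al. 2019). In our class $\gamma$ can approach $L/(e^L-1)$, so at $L=1$ this route stops at about $0.441$. The hierarchy of Feige et al. (2015) treats stronger complementarities, but its welfare algorithm uses demand queries.

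### 1.2 Main Contributions

Let $\rho(L)$ be the supremum of the ratios that a randomized algorithm, making $\mathrm{poly}(n,m)$ value queries, can guarantee in expectation on all instances of (1) with elemental curvature at most $1+L/m$. For $t\ge0$ and $0<y\le1$, define

$$\zeta(t,y)=\frac1{Ly}\ln\Big(1+(e^{Ly}-1)(1-e^{-ty})\Big),\qquad \zeta(t,0)=0,\tag{2}$$

$$T(L)=\sup\Big\{t\ge0:\ \sum_i\zeta(t,y_i)\le1\text{ for every finite probability vector }(y_i)\Big\}.\tag{3}$$

For all fixed $L,\epsilon>0$, we give a polynomial-time algorithm with ratio $1-e^{-T(L)}-\epsilon$ (Theorem 1). For $L\le\ln4$, we construct instances showing that $\rho(L)=1-e^{-T(L)}$ (Theorem 2). In particular (Corollaries 1 and 2), for $L>0$,

$$\rho(L)=1-\frac1e\quad\text{if and only if}\quad L\le1 .$$

Thus complementarity up to $\alpha=1+1/m$ costs nothing in the worst-case ratio. This range includes supermodular valuations for which $M$ is worth nearly $e-1$ times the sum of its items.

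The algorithm is given $L$, and the degree of its running time depends on $\epsilon$. We do not determine $\rho(L)$ exactly for $L>\ln4$.

The algorithm runs a continuous greedy process whose speeds come from a forecast of the optimal allocation. The slowing of coordinates is adapted from Feldman et al. (2011). The forecast is found by the potential argument behind weak regularity (Frieze and Kannan 1999; Trevisan et al. 2009). The hard instances deform those of Mirrokni et al. (2008) and use their method of hiding a partition.

### 1.3 Preliminaries

**Elemental curvature.** Write $v(j\mid S)=v(S\cup\{j\})-v(S)$. A valuation $v$ has elemental curvature at most $\alpha$ if

$$v(j\mid S\cup\{k\})\le\alpha\,v(j\mid S)\qquad\text{for all }S\text{ and all distinct }j,k\notin S.$$

**Oracle model.** A value query returns $v_i(S)$ for a chosen agent $i$ and set $S$. Operations on real numbers have unit cost. We assume $\mathrm{OPT}>0$, and put $V=\max_iv_i(M)\le\mathrm{OPT}$.

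**Multilinear extension.** For $x\in[0,1]^M$, let $F_i(x)$ be the expected value under $v_i$ of a set containing each item $j$ independently with probability $x_j$. Its first and second partial derivatives are at most $V$ in absolute value.

**Fractional allocations.** Let $z=(z_{ij})$ be non-negative, with rows $z_i$ and with $\sum_iz_{ij}\le1$ for each $j$. Give each item $j$, independently, to agent $i$ with probability $z_{ij}$. This rounding has expected welfare $W(z)=\sum_iF_i(z_i)$.

## 2 The Bound $1-e^{-T(L)}$

Put $\kappa=\exp(-e^L)$ and $\ell(u)=\ln\frac{\sinh(u/2)}{u/2}$. The function $\ell$ is increasing for $u>0$, and $\ell(u)=u^2/24+O(u^4)$.

**Lemma 1** *Let $L>0$.*

*(a) We have $\zeta(0,y)=0$, $0\le\zeta<1$, and*

$$\frac{\partial\zeta}{\partial t}=\sigma(t,y):=\frac{e^{Ly(1-\zeta(t,y))}-1}{L}.\tag{4}$$

*Also, $k\,\zeta(t,y/k)\to ty$ as $k\to\infty$.*

*(b) We have $0<T(L)\le1$. For $0\le t\le T(L)$ and every probability vector $(y_0,\dots,y_n)$,*

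$$ty_0+\sum_{i=1}^n\zeta(t,y_i)\le1-\kappa\,(T(L)-t).\tag{5}$$

*(c) For $0<ry<1$, the time $\tau(y,r)$ at which $\zeta(\cdot,y)$ equals $ry$ satisfies*

$$\tau(y,r)=-\frac{\ln(1-ry)}y-\frac{Lry}2+\frac{\ell(Ly)-\ell(Ly(1-ry))}y,\tag{6}$$

$$\tau(y,r)\ge r+\frac{ry}2\Big(r+\frac23r^2y+\frac12r^3y^2-L\Big).\tag{7}$$

*(d) We have $\inf_{0<y<1}\tau(y,1)\le T(L)\le\tau(1/k,1)$ for every integer $k\ge2$.*

*Proof* Definition (2) is equivalent to

$$1-e^{-Ly(1-\zeta)}=e^{-ty}(1-e^{-Ly}).\tag{8}$$

This gives the range of $\zeta$, and differentiating it gives (4). The limit in (a) is immediate from (2).

For (b), that limit applied to uniform vectors gives $T(L)\le1$. By (4),

$$y(1-\zeta)\le\sigma\le e^Ly(1-\zeta).$$

Hence $\zeta\le e^Lty$, so $T(L)\ge e^{-L}$. For $t\le1$ it also follows that $1-\zeta\ge\kappa$, and so $\sigma\ge\kappa y$.

By continuity, $t=T(L)$ satisfies the condition in (3). Splitting $y_0$ into $k$ equal parts and letting $k\to\infty$ proves (5) at this time. The left side of (5) has derivative at least $\kappa$ on $[0,1]$, which proves (5) at earlier times.

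For (c), substitute $1-e^{-u}=u\,e^{-u/2+\ell(u)}$ in (8) to obtain (6). Dropping the last term, which is non-negative, and keeping four terms of the logarithmic series gives (7).

For (d), if $t\le\inf_y\tau(y,1)$, then $\zeta(t,y)\le y$ for all $y$, so $t\le T(L)$. The upper bound comes from the uniform vector with $k$ entries. ∎

The next lemma is a fractional refinement of Lemma 1 of Wang et al. (2016). Let $\Gamma(x)=\frac mL(e^{Lx/m}-1)$. This function is increasing and $e^L$-Lipschitz on $[0,m]$. Since there are $m$ items, Jensen's inequality gives

$$\Gamma\Big(\sum_{j\in M}x_j\Big)\le\sum_{j\in M}\frac{e^{Lx_j}-1}{L}.\tag{9}$$

**Lemma 2** *Let $v$ be a valuation with elemental curvature at most $1+L/m$ and multilinear extension $F$. Let $x\in[0,1]^M$, and suppose $g_j\ge\partial_jF(x)$ for all $j$. For disjoint $A,D\subseteq M$,*

$$v(A\cup D)\le F(x)+e^{L|A|/m}\Bigg[\sum_{j\in A}g_j+\int_0^\infty\Gamma\Big(\sum_{j\in D:\,g_j>h}(1-x_j)\Big)\,dh\Bigg].$$

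*Proof* We first show that $\partial_k\partial_jF\le\frac Lm\partial_jF$ on the whole cube. This is clear when the left side is non-positive, which includes $k=j$. Otherwise $\partial_jF$ is affine and increasing in the $k$th coordinate. By the curvature condition, its slope is at most $L/m$ times its value at $x_k=0$, and the claim follows.

Consequently, raising coordinates by a total amount $b$ multiplies each partial derivative by at most $e^{Lb/m}$.

Starting from $x$, raise the coordinates in $A$ to one. This gains at most $e^{L|A|/m}\sum_{j\in A}g_j$. Next raise the coordinates $j_1,j_2,\dots$ of $D$ to one, in order of decreasing $g_j$. With $b_r=\sum_{q\le r}(1-x_{j_q})$, the $r$th of these gains at most

$$e^{L|A|/m}g_{j_r}\int_{b_{r-1}}^{b_r}e^{Lb/m}\,db=e^{L|A|/m}g_{j_r}\big(\Gamma(b_r)-\Gamma(b_{r-1})\big).$$

Summation by parts gives the stated integral. The final point has value at least $v(A\cup D)$ by monotonicity. ∎

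We now describe the algorithm. Fix a small $\epsilon>0$, and set $\delta=\epsilon^5$ and $T'=T(L)-\epsilon/\kappa>0$.

A *forecast* is a matrix $y=(y_{ij})$, with $0\le i\le n$ and $j\in M$, whose columns are probability vectors. Row $0$ holds the share of each item that will be assigned greedily. A *state* is a pair $(y,H)$, where $H\subseteq M$ is a set of items assigned entirely greedily.

**The run from $(y,H)$.** Obtain $\bar y$ from $y$ by replacing every column in $H$ with $(1,0,\dots,0)$. Start at $z=0$. For $t=0,\Delta,\dots,T'-\Delta$, perform the following step.

1. By sampling, compute numbers $g_{ij}$ with $\partial_jF_i(z_i)\le g_{ij}\le\partial_jF_i(z_i)+\Delta V$. Put $p_j=\max_ig_{ij}$.
2. Increase each $z_{ij}$, for $i\ge1$, by $\zeta(t+\Delta,\bar y_{ij})-\zeta(t,\bar y_{ij})$.
3. For each $j$, choose an agent $i$ with $g_{ij}=p_j$, and increase $z_{ij}$ by a further $\Delta(\bar y_{0j}+\epsilon)$.

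By (5), each column of $z$ has sum at most $1-\epsilon+\epsilon T'\le1$, so $z$ is always a fractional allocation. For now, assume that all estimates are correct. Define the *rate* of a step by

$$R=\sum_{i\ge1}\sum_j\sigma(t,\bar y_{ij})\,g_{ij}+\sum_j(\bar y_{0j}+\epsilon)\,p_j .$$

Both $\sigma$ and its time derivative are bounded in terms of $L$. By Taylor's theorem, the step increases $W$ by at least $\Delta R-O(nm^2\Delta^2V)$. We take $\Delta=\Theta(\epsilon/(nm^2))$, with $T'/\Delta$ an integer, small enough that this increase is at least

$$\Delta\,(R-\epsilon\,\mathrm{OPT}).\tag{10}$$

**The tests of a step.** Let $Q$ consist of the $\lfloor\epsilon^2m\rfloor$ items with the largest $p_j$. Put $B=M\setminus(H\cup Q)$ and $\bar p=\max_{j\in B}p_j$, with $\bar p=0$ if $B$ is empty. A *test* is a pair $(i,\phi)$, where $\phi\in[0,1]^M$ has one of the forms

$$\phi_j=(1-\zeta(t,y_{ij}))\,\mathbf 1[j\in B,\ g_{ij}>h]\qquad(i\ge1,\ h\ge0),\tag{11}$$

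$$\phi_j=(p_j/\bar p)\,\mathbf 1[j\in B]\qquad(i=0).\tag{12}$$

In (12), take $\phi=0$ if $\bar p=0$. A step has $O(nm)$ distinct tests.

**The search.** The root state has $H=\emptyset$ and $y_{0j}=1$ for all $j$. Each step of the run from $(y,H)$ produces the child $(y,H\cup Q)$. It also produces a child $(y',H)$ for each test $(i,\phi)$. Here $y'$ is obtained by adding $\delta\phi$ to row $i$ and taking the Euclidean projection onto the set of forecasts.

Explore this tree to depth $\lceil2/\delta^2+1/\epsilon\rceil$. Round the final $z$ of every run, and return the best allocation obtained.

For the analysis, fix an optimal partition $O_1,\dots,O_n$ of $M$. Call agent $i$ *large* if $|O_i|>\epsilon m$, and *small* otherwise. There are fewer than $1/\epsilon$ large agents. Define a forecast $o$ as follows: row $i$ is the indicator of $O_i$ if $i$ is large, and is zero if $i$ is small. Row $0$ indicates the items of the small agents.

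Order each $O_i$ arbitrarily. For $j\in O_i$, let $c_j$ be its marginal value to agent $i$ given its predecessors in $O_i$. Writing $c(S)=\sum_{j\in S}c_j$, we have $c(M)=\mathrm{OPT}$.

**Lemma 3** *Let $|H|\le\epsilon m$ and $C=2L+2+e^L$. At each step of the run from $(y,H)$, at least one of the following holds, where $z$ is the point at the start of the step:*

*(i) $c(Q\setminus H)\ge\epsilon\,\mathrm{OPT}$;*

*(ii) some test $(i,\phi)$ has $\langle\phi,o_i-y_i\rangle\ge\delta m$;*

*(iii) $R\ge(1-C\epsilon)\mathrm{OPT}-W(z)$.*

*Proof* Suppose that (i) and (ii) fail. If $\sum_jp_j\ge\mathrm{OPT}/\epsilon$, then $R\ge\mathrm{OPT}$ and (iii) holds. Otherwise the choice of $Q$ gives $\bar p\le\mathrm{OPT}/(\epsilon^3m)$, so

$$\delta m\bar p\le\epsilon^2\,\mathrm{OPT}.\tag{13}$$

Let $O_i'=O_i\cap(H\cup B)$, which is $O_i$ with the items of $Q\setminus H$ removed. At most $\epsilon m$ items are removed. By the curvature condition, each remaining $j$ has marginal value at least $e^{-L\epsilon}c_j$ given its remaining predecessors. Since (i) fails,

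$$\sum_iv_i(O_i')\ge e^{-L\epsilon}(1-\epsilon)\,\mathrm{OPT}.\tag{14}$$

Apply Lemma 2 to each agent at $x=z_i$. For a small agent take $A_i=O_i'$ and $D_i=\emptyset$. For a large agent take $A_i=O_i\cap H$ and $D_i=O_i\cap B$. In both cases $|A_i|\le\epsilon m$. Writing $J_i$ for the integral in that lemma, we get

$$\sum_iv_i(O_i')\le W(z)+e^{L\epsilon}\Big[\sum_i\sum_{j\in A_i}g_{ij}+\sum_{i\text{ large}}J_i\Big].\tag{15}$$

The test (12) and the bound (13) give

$$\sum_i\sum_{j\in A_i}g_{ij}\le\sum_{j\in H}p_j+\sum_{j\in B}o_{0j}p_j\le\sum_j\bar y_{0j}p_j+\epsilon^2\,\mathrm{OPT}.\tag{16}$$

Now let $i$ be large. The integrand of $J_i$ vanishes for $h\ge\bar p$. For $h<\bar p$, let $\phi$ be the test (11). Step 2 ensures that $z_{ij}\ge\zeta(t,y_{ij})$ for $j\in B$, so the integrand is at most

$$\Gamma(\langle\phi,o_i\rangle)\le\Gamma(\langle\phi,y_i\rangle)+e^L\delta m\le\sum_{j\in B:\,g_{ij}>h}\sigma(t,y_{ij})+e^L\delta m .$$

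The first inequality uses the failure of (ii). The second is (9) with $x_j=\phi_jy_{ij}$. Integrating over $0\le h<\bar p$ and using (13),

$$J_i\le\sum_{j\in B}\sigma(t,\bar y_{ij})\,g_{ij}+e^L\epsilon^2\,\mathrm{OPT}.\tag{17}$$

By (16) and (17), the bracket in (15) is at most $R+(1+e^L)\epsilon\,\mathrm{OPT}$. Comparing with (14), we obtain

$$R\ge e^{-2L\epsilon}(1-\epsilon)\,\mathrm{OPT}-W(z)-(1+e^L)\epsilon\,\mathrm{OPT},$$

which implies (iii). ∎

**Theorem 1** *Fix $L>0$ and $\epsilon>0$. There is a randomized polynomial-time algorithm, using only value queries, whose expected welfare is at least $(1-e^{-T(L)}-\epsilon)\,\mathrm{OPT}$ whenever all valuations have elemental curvature at most $1+L/m$.*

*Proof* The search tree has constant depth and polynomial branching. By Hoeffding's inequality, polynomially many samples make all the estimates correct with probability at least $1-\epsilon$. Suppose they are correct.

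We follow a path from the root. If (i) holds at some step of the current run, move to the child $(y,H\cup Q)$. This raises $c(H)$ by at least $\epsilon\,\mathrm{OPT}$. There are therefore at most $1/\epsilon$ such moves, and $|H|\le\epsilon m$ throughout.

Otherwise, if (ii) holds at some step, move to the child of that test. Projection onto a convex set containing $o$ does not increase the distance to $o$, so

$$\|y'-o\|^2\le\|y-o\|^2-2\delta\langle\phi,o_i-y_i\rangle+\delta^2m\le\|y-o\|^2-\delta^2m .$$

At the root $\|y-o\|^2\le2m$, so there are at most $2/\delta^2$ moves of this kind.

The path thus ends inside the explored tree, at a state where neither (i) nor (ii) holds at any step. By Lemma 3, every step of that run satisfies (iii). By (10), the quantity $d=(1-(C+1)\epsilon)\mathrm{OPT}-W(z)$ is at most $(1-\Delta)d$ after each step. The run therefore ends with

$$W(z)\ge(1-e^{-T'})(1-(C+1)\epsilon)\,\mathrm{OPT}.$$

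The path does not depend on the rounding, so the returned allocation is at least this good in expectation. Including the probability of an incorrect estimate, the ratio is $1-e^{-T(L)}-O(\epsilon)$, with a constant depending only on $L$. Rescaling $\epsilon$ completes the proof. ∎

**Corollary 1** *If all valuations have elemental curvature at most $1+1/m$, then (1) has a randomized polynomial-time $(1-\frac1e-\epsilon)$-approximation for every fixed $\epsilon>0$.*

*Proof* For $L\le1$, (7) gives $\tau(y,1)\ge1$. Lemma 1(b) and (d) then give $T(L)=1$. ∎

*Remark 1* The critical value is visible in (4). For a small share $y$ we have $\zeta\approx ty$, so the speed is approximately $y+Ly^2/2-ty^2$. The second term pays for complementarity. The third is saved because the agent already holds part of its optimal bundle. Over $0\le t\le1$ they cancel exactly when $L=1$.

## 3 Optimality of the Bound $1-e^{-T(L)}$

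Fix $\lambda>0$, $0<y\le\frac12$ and $0<\beta<1$. For $x,u\in[0,1]$, put $s=yx+(1-y)u$ and

$$a(x)=\frac{e^{\lambda y}-e^{\lambda yx}}{e^{\lambda y}-1},\qquad G(x,u)=1-a(x)\,a(u)^{1/y-1},\qquad\psi(s)=1-a(s)^{1/y}.$$

Define

$$\hat G(x,u)=\begin{cases}\psi(s),&x-u\le\beta,\\ G\big(x-(1-y)\beta,\ u+y\beta\big),&x-u>\beta.\end{cases}$$

In the second case both arguments of $G$ lie in $[u,x]$, and the shift leaves $s$ unchanged.

**Lemma 4** *Let $O\subseteq M$ have size $ym$. Then*

$$v(S)=\hat G\Big(\frac{|S\cap O|}{ym},\frac{|S\setminus O|}{(1-y)m}\Big)$$

*is a monotone non-decreasing valuation with $v(\emptyset)=0$, with $1-a(1-\beta)\le v(O)\le v(M)\le1$, and with elemental curvature at most $e^{\lambda/m}$. If $ye^{\lambda y}\le1$, then $\psi$ is concave on $[0,1]$.*

*Proof* The bounds on values hold because $a$ decreases from $1$ to $0$. Up to positive constant factors, the derivatives $G_x$, $G_u$ and $\psi'$ are, respectively,

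$$e^{\lambda yx}a(u)^{1/y-1},\qquad e^{\lambda yu}a(x)\,a(u)^{1/y-2},\qquad e^{\lambda ys}a(s)^{1/y-1}.$$

They are non-negative. Since $y\le\frac12$, each of them, multiplied by $e^{-\lambda s}$, is non-increasing in both $x$ and $u$.

On the line $x-u=\beta$ the shifted point is $(s,s)$. There $G=\psi$, $G_x=y\psi'$ and $G_u=(1-y)\psi'$, so $\hat G$ is continuously differentiable. It follows that $e^{-\lambda s}\hat G_x$ and $e^{-\lambda s}\hat G_u$ are non-negative and non-increasing in each variable on the whole square.

A marginal value of $v$ is the integral of $\hat G_x$ or $\hat G_u$ along a segment, so it is non-negative. Adding another item translates this segment in a coordinate direction and raises $s$ by $1/m$. The integral therefore grows by a factor of at most $e^{\lambda/m}$.

Finally, for $s<1$,

$$\frac{\psi''(s)}{\psi'(s)}=\lambda y\Big(1-\frac{1/y-1}{e^{\lambda y(1-s)}-1}\Big),$$

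which is non-positive when $e^{\lambda y}\le1/y$. ∎

**Lemma 5** *Let $(y_1,\dots,y_n)$ be a probability vector with $0<y_i\le\frac12$ and $y_ie^{Ly_i}\le1$ for all $i$. Suppose $\sum_i\zeta(t,y_i)>1$, and let $\epsilon>0$. Any randomized algorithm with expected ratio at least $1-e^{-t}+\epsilon$ on instances with $n$ agents and elemental curvature at most $1+L/m$ needs $e^{\Omega(m)}$ value queries, for infinitely many $m$.*

*Proof* Replace $L$ in (2) by a slightly smaller $\lambda$, and then replace $y$ by a nearby rational probability vector with entries in $(0,\frac12]$. By continuity, we can do this so that $y_ie^{\lambda y_i}\le1$ and the resulting numbers $\zeta_i=\zeta(t,y_i)$ still have sum greater than one. Take $m$ such that each $y_im$ is an integer and $e^{\lambda/m}\le1+L/m$. The latter holds for all large $m$.

Let $a_i$ and $\psi_i$ be the functions above for the share $y_i$. By (8), $a_i(\zeta_i)=e^{-ty_i}$, so $\psi_i(\zeta_i)=1-e^{-t}$. Put $w_i=1/\psi_i'(\zeta_i)>0$ and $w=\sum_iw_i$. By concavity, every allocation satisfies

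$$\sum_iw_i\psi_i\Big(\frac{|S_i|}m\Big)\le(1-e^{-t})w+\sum_i\Big(\frac{|S_i|}m-\zeta_i\Big)\le(1-e^{-t})w.\tag{18}$$

Choose a uniformly random partition $O_1,\dots,O_n$ with $|O_i|=y_im$. Give agent $i$ the valuation of Lemma 4 for $O_i$, multiplied by $w_i$. Fix $\beta$, independently of $m$, so small that every $a_i(1-\beta)\le\epsilon/2$. Then $(1-\epsilon/2)w\le\mathrm{OPT}\le w$.

For a fixed set $S$ and agent $i$, we have $s=|S|/m$ and $x-s=(1-y_i)(x-u)$. Thus $v_i(S)=w_i\psi_i(|S|/m)$ unless $x-s>\beta/2$. By Hoeffding's inequality for sampling without replacement, this exception has probability at most $e^{-bm}$, where $b=\frac12\beta^2\min_iy_i$.

Consider an algorithm making at most $q$ queries, and fix its random choices. Answer each query $(i,S)$ by $w_i\psi_i(|S|/m)$. The resulting queries and the $n$ output bundles do not depend on the partition. With probability at least $1-(q+n)e^{-bm}$, none of them is exceptional. In that event the true run is identical, and (18) bounds its welfare.

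Averaging, there is a partition on which the expected welfare is at most

$$\big(1-e^{-t}+(q+n)e^{-bm}\big)\,w .$$

The assumed ratio, which cannot exceed one, requires expected welfare at least $(1-e^{-t}+\epsilon/2)w$. Hence $q+n\ge\frac\epsilon2e^{bm}$. ∎

**Theorem 2** *For $0<L\le\ln4$,*

$$\rho(L)=1-e^{-T(L)}.$$

*Any larger constant ratio requires $e^{\Omega(m)}$ value queries for infinitely many $m$, with a number of agents independent of $m$.*

*Proof* Theorem 1 gives $\rho(L)\ge1-e^{-T(L)}$. For the converse, fix $t>T(L)$. By (3), some probability vector with positive entries has $\sum_i\zeta(t,y_i)>1$. We show that its entries may be taken to be at most $\frac12$.

By (7),

$$\tau(y,1)\ge1-\frac{(L-1)y}2+\frac{y^2}3.\tag{19}$$

For $L\le\ln4$, the right side is at least $1-\frac3{16}(\ln4-1)^2>0.97$. So $t>0.97$ by Lemma 1(d).

Suppose that some entry $y$ exceeds $\frac12$. We claim that $\zeta(t,y)\le ty$. This is clear if $ty\ge1$. Otherwise,

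$$t+\frac23t^2y+\frac12t^3y^2>0.97+\frac{0.97^2}3+\frac{0.97^3}8>1.39>L .$$

Then (7) gives $\tau(y,t)\ge t$, which proves the claim.

Split this entry into $k$ equal parts. By Lemma 1(a), their total contribution tends to $ty\ge\zeta(t,y)$. The sum therefore still exceeds one when $k$ is large.

All entries are now at most $\frac12$, so $y_ie^{Ly_i}\le\frac12e^{L/2}\le1$ and Lemma 5 applies. Since $t$ may be arbitrarily close to $T(L)$, the theorem follows. ∎

**Corollary 2** *We have $\rho(L)=1-\frac1e$ for $0<L\le1$, and $\rho(L)<1-\frac1e$ for every $L>1$. As $L\downarrow1$,*

$$\rho(L)=1-\frac1e-\frac3{20e}(L-1)^2+O\big((L-1)^3\big).$$

*Proof* The first statement follows from $T(L)=1$ for $L\le1$. Uniformly for $1\le L\le\ln4$, (6) gives

$$\tau(y,1)=1-\frac{(L-1)y}2+\Big(\frac13+\frac{L^2}{12}\Big)y^2+O(y^3)\qquad(y\to0).\tag{20}$$

If $1<L\le\ln4$, then $\tau(1/k,1)<1$ for large $k$, so $T(L)<1$. Since $\rho$ is non-increasing, the strict inequality extends to all $L>1$.

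By (19), $\tau(y,1)<1$ requires $y<\frac32(L-1)$. In that range, (20) reads

$$\tau(y,1)=1-\tfrac12(L-1)y+\tfrac5{12}y^2+O\big((L-1)^3\big).$$

The quadratic has minimum $1-\frac3{20}(L-1)^2$ at $y=\frac35(L-1)$. Some reciprocal of an integer lies within $O((L-1)^2)$ of this point. The two bounds of Lemma 1(d) now give $T(L)=1-\frac3{20}(L-1)^2+O((L-1)^3)$, and the expansion follows from Theorem 2. ∎

*Remark 2* For every $n\ge2$ with $L\le n\ln n$, Lemma 5 with equal shares gives

$$\rho(L)\le1-\Big(\frac{1-e^{-L(n-1)/n^2}}{1-e^{-L/n}}\Big)^n .$$

For example, $n=3$ gives $\rho(2)<0.6$. As $L\to0$, the right side tends to the bound $1-(1-\frac1n)^n$ of Mirrokni et al. (2008).

## 4 Application examples

The first example shows that the usual greedy methods do not achieve Corollary 1. The second applies the corollary to a model considered by Wang et al. (2016).

*Example 1* Let $\alpha=1+1/m$ and $\eta>0$. Take two agents with

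$$v_1(S)=(1+\eta)|S|,\qquad v_2(S)=m(\alpha^{|S|}-1).$$

Both valuations have elemental curvature at most $\alpha$. While agent 2 holds nothing, all its marginal values equal one. The greedy and continuous greedy algorithms therefore give every item to agent 1. Since $v_2(M)=m(\alpha^m-1)$, their ratio tends to $1/(e-1)\approx0.582$ as $m\to\infty$ and $\eta\to0$. This is below $1-\frac1e\approx0.632$.

*Example 2* In asset-based weapon target assignment, $m$ weapons defend assets of values $w_i$. Asset $i$ is attacked by its own set $N_i$ of targets. If not intercepted, target $r$ destroys its asset with probability $\pi_r<1$. Weapon $j$ intercepts it with probability $p_{rj}$.

Suppose that, for each weapon $j$ and asset $i$, at most one $r\in N_i$ has $p_{rj}>0$. Assigning a weapon to an asset then determines its target. The problem becomes (1) with

$$v_i(S)=w_i\Big[\prod_{r\in N_i}\Big(1-\pi_r\prod_{j\in S}(1-p_{rj})\Big)-\prod_{r\in N_i}(1-\pi_r)\Big].$$

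By inequality (35) of Wang et al. (2016), the elemental curvature is at most

$$1+\max_{r,j}\frac{\pi_rp_{rj}}{1-\pi_r}.$$

If this maximum is at most $1/m$, Corollary 1 gives the ratio $1-\frac1e-\epsilon$. Their greedy guarantee at the same curvature bound tends to about $0.176$.

## 5 Conclusions

For welfare maximization with value queries and elemental curvature at most $1+L/m$, the ratio $1-\frac1e$ can be approached exactly when $L\le1$. The optimal ratio is $1-e^{-T(L)}$ for all $L\le\ln4$. In that range, this settles how far the guarantee of Wang et al. can be improved on problem (1).

Two questions remain open here: the exact value of $\rho(L)$ for $L>\ln4$, and whether the running time can be made polynomial in $1/\epsilon$.
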